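# CRITICAL DIMENSIONS FOR THE RECOVERY OF GAUSSIAN RANDOM FIELDS FROM NONLINEAR OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

A Gaussian field on $R^d$ with $n$ i.i.d. Matérn components of smoothness $H>2$ is measured in noise, on a grid of mesh $1/N$, through a real analytic pointwise sensor. We determine the directions in which the field cannot be estimated with an error polynomially small in $N$. They form the largest foliation of a certain type on whose leaves the sensor is constant. The type depends only on $d$: equidistant for $d\le2$, polar for $d=3,4$, and by parallel affine subspaces for $d\ge5$. Functions of the field and its gradient that vary along the leaves admit no polynomial rate, while the length of the transverse part of each first derivative does. If $d\ge5$ and $H>n+2$, every analytic sensor that is not invariant under a line of translations, even a scalar one, determines the field up to a rigid motion.

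## 1. Introduction.

This paper asks how much of a Gaussian field $X:R^d\to R^n$ can be learned from noisy values of $h(X(x))$ on a fine grid, when the sensor $h$ is not injective. Amit and Piccioni (1991) constructed a Markov process that samples the conditional law of such a field. Our concern is what that law knows about the signal.

For processes in time this is the problem of maximal accuracy in filtering [see Kwakernaak and Sivan (1972), Zeitouni and Dembo (1988) and van Handel (2009)]. There it is known that the quadratic variation of the observed process can reveal components that the sensor misses [see Picard (1993), Crisan, Kouritzin and Xiong (2009) and Coatanhay and Drémeau (2026)]. For fields, Anderes and Chatterjee (2009) used quadratic variations to recover a deterministic deformation of the index set. Garban and Sepúlveda (2020) found a transition in the reconstruction of the planar lattice free field from its fractional part. The closest precedent for a dependence on $d$ is parametric. The variance and range of a directly observed Matérn field cannot be separated for $d\le3$ [Zhang (2004)], but can be for $d\ge5$ [Anderes (2010)].

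We treat all real analytic sensors, in all dimensions, for fields with i.i.d. Matérn components of smoothness $H>2$. The answer, Theorem 2, is a foliation of almost all of $R^n$. Motion of the field along its leaves cannot be estimated at any polynomial rate, and its speed across the leaves can. This foliation is the largest one on whose leaves $h$ is constant and which is

1. *equidistant*, if $d=1,2$;
2. *polar*, that is, cut orthogonally by affine subspaces, if $d=3,4$;
3. *linear*, that is, made of parallel affine subspaces, if $d\ge5$.

Thus the two fundamental tensors of O'Neill (1966) become visible, one in dimension three and the other in dimension five, and there is no further transition. For $d\ge3$ and $H>n+2$, Theorem 3 recovers the transverse position up to a rigid motion, locally if $d=3,4$ and globally if $d\ge5$. For such fields the scalar $|X|^2$ gives all of $X$, up to a rigid motion and at a polynomial rate, exactly when $d\ge5$ (for $n\ge2$). We do not optimize the exponents, and our negative results do not exclude logarithmic rates.

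There are three ingredients.

- The lower bound is an information inequality in the spirit of Bobrovsky and Zakai (1975), applied to a perturbation that rotates the field one scale at a time. Combining adapted rotations with shifts is an idea from analysis on path space [Driver (1992)]. Treating scale as time is familiar in field theory [Barashkov and Gubinelli (2020)].
- The upper bound reads lower order terms of the local covariance from quadratic statistics, as Anderes did, and then feeds the results back as new observations.
- A rigidity property of analytic functions shows that this procedure stops only where the lower bound begins.

The question comes from the image model of Amit, Grenander and Piccioni (1991), in which one observes a template $r_0$ deformed into $r_0(x+U(x))$. There one wants the deformation as well as the restored picture. The likelihood does not change when points slide along level curves of $r_0$, so half of $U$ appears to be lost. The final remark shows that, under our assumptions, this loss occurs only for templates with a continuous Euclidean symmetry.

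## 2. The field and its decomposition into scales.

The facts in this section are standard. Let $D\subset R^d$ be open, bounded and convex, let $H>2$ and put $m=H+d/2$. Let $\mu:R^d\to R^n$ be bounded together with all its derivatives. The components of $X-\mu$ are independent centered Gaussian fields with covariance operator $(1-\Delta)^{-m}$.

Let $g_t$ be the kernel of $e^{t\Delta}$, let $\omega(t)$ be the probability density proportional to $t^{m-1}e^{-t}$, and let $\mathscr W$ be an $R^n$-valued space-time white noise. With $d\beta_t=\omega(t)^{1/2}g_{t/2}*\mathscr W(dt)$ we realize the field as
$$X=X_s+R_s,\qquad X_s=\mu+\int_{s^2}^\infty d\beta_t,\qquad R_s=\int_0^{s^2}d\beta_t,\qquad 0<s\le1 .$$
The two parts are independent, and each component of $R_s$ has covariance $G_s=\int_0^{s^2}\omega(t)g_t\,dt$.

Let $k_H\ge2$ be the largest integer smaller than $H$ and fix $0<\vartheta<H-k_H$. The norm $\|X\|$ of $X$ in $C^{k_H+\vartheta}(\overline D)$ is finite a.s. For random quantities, $O(\cdot)$ denotes a bound in every $L^p$, $p<\infty$, uniform in the space variables. The Gaussian bounds on $g_t$ and its derivatives give
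$$\partial^\alpha X_s=O\big(s^{-(|\alpha|-k_H)_+}\big),\qquad \partial^\alpha X_s(x)-\partial^\alpha X_s(y)=O(|x-y|^\vartheta)\quad\text{if }|\alpha|\le k_H, \tag{1}$$
$$|\partial^\alpha G_s(z)|\le Cs^{2H-|\alpha|}e^{-|z|/s}\quad\text{if }|\alpha|<2H. \tag{2}$$
For $\ell<H$ the jet $j^\ell X(x)=(\partial^\alpha X(x))_{|\alpha|\le\ell}$ has a positive density, bounded uniformly in $x$. We write 1-jets as $(u,J_1,\dots,J_d)$.

For a function $b$ on $R^d$ or $R^{2d}$ set $|b|_r=\sum_{|\alpha|\le2\lceil m\rceil}r^{|\alpha|}\|\partial^\alpha b\|_{L^2}$.

LEMMA 1. *Let $\mathscr F$ be a smooth function, bounded with its derivatives, of finitely many values of $R_s$ and $\nabla R_s$. Let $b(x)$ be a deterministic vector field and $Q(x,y)$ a deterministic matrix kernel. For $r\le s$,*
$$|\mathbb E\,D\mathscr F[b]|\le C\|\mathscr F\|_\infty r^{-m}|b|_r,\qquad |\mathbb E\,D^2\mathscr F[Q]|\le C\|\mathscr F\|_\infty r^{-2m}|Q|_r .$$

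PROOF. Integrating by parts once or twice bounds the left sides by $\sqrt2\|\mathscr F\|_\infty$ times the norm in the Cameron–Martin space of $R_s$, or in its tensor square. These norms are controlled by $\hat G_s(\xi)\ge c(s^{-2}+|\xi|^2)^{-m}$. □

## 3. The observation model.

The sensor is a smooth map $h:R^n\to R^q$. We observe
$$y_x=h(X(x))+\sigma n_x,\qquad x\in D\cap N^{-1}Z^d,$$
where $\sigma>0$ and the $n_x$ are standard Gaussian vectors, independent of each other and of $\mathscr W$. An estimator is a measurable function of $y$.

A random variable $\zeta$ is *recoverable* on an event $A$ if for every $\varepsilon>0$ there are $c>0$ and estimators $\hat\zeta_N$ with
$$\limsup_N\mathbb P(A,\ |\hat\zeta_N-\zeta|>N^{-c})\le\varepsilon .$$
It is *hidden* on $A$ if, for all $c>0$ and all estimators,
$$\mathbb P(A,\ |\hat\zeta_N-\zeta|\le N^{-c})\to0 .$$
The two properties exclude each other when $\mathbb P(A)>0$. We omit $A$ when it is the whole space.

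A *foliation* of an open set $O\subset R^n$ is a field of subspaces $\mathscr N(u)$ that is locally $\ker DF(u)$ for a smooth submersion $F$. Vectors in $\mathscr N$ are called tangent. Let $\Pi(u)$ be the orthogonal projection onto $\mathscr N(u)$ and let $P=I-\Pi$. Each derivative $D_w\Pi$ maps $\mathscr N$ into $\mathscr N^\perp$ and $\mathscr N^\perp$ into $\mathscr N$. For tangent $z$ define $T_z:R^n\to\mathscr N^\perp$ by $T_zw=(D_w\Pi)z$. If $f$ is constant on the leaves, differentiating $\Pi\nabla f=0$ gives
$$\nabla f\cdot T_zw=-\nabla^2f(z,w). \tag{3}$$
Write $\Gamma(f,g)=\nabla f\cdot\nabla g$. We use three increasingly strong conditions, each required for all tangent $z$.

1. The foliation is *equidistant* if $T_zP$ is skew-symmetric. By (3), this means that the $\Gamma(F_a,F_b)$ are constant on the leaves, so that $F$ is locally a Riemannian submersion for some metric on its range.
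2. It is *polar* if $T_zP=0$. This means that $\mathscr N^\perp$ is integrable with affine leaves.
3. It is *linear* if $T_z=0$. This means that $\Pi$ is locally constant.

A foliation is *admissible* if it is equidistant when $d\le2$, polar when $d=3,4$, and linear when $d\ge5$.

If $v$ is a tangent vector field and $a$ is a scalar function, the perturbation $a(x)v(X(x))$ moves the 1-jet at $x_0$ in the direction
$$\big(a(x_0)v(u),\ \ a(x_0)Dv(u)J_i+\partial_ia(x_0)v(u),\ i=1,\dots,d\big). \tag{4}$$
A smooth function $\Phi$, defined on an open set of 1-jets, *varies along the leaves* at $(u,J)$ if $u\in O$ and its derivative in some direction (4) is nonzero. On an open set where this never happens, $\Phi$ is locally a function of the 1-jet of $F(X)$.

## 4. The hidden directions.

THEOREM 1. *Let $h$ be smooth and constant on the leaves of an admissible foliation of $O$. Let $x_0\in D$. Then $\Phi(j^1X(x_0))$ is hidden on the event that $\Phi$ varies along the leaves at $j^1X(x_0)$.*

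PROOF. By a countable covering it suffices to consider the event $\chi(j^1X(x_0))=1$, with $\chi$ as follows. It is nonnegative, smooth and compactly supported, and on its support the derivative of $\Phi$ in the direction (4) is at least 2, for a fixed $a\in C_c^\infty(R^d)$ and a fixed tangent field $v\in C_c^\infty(O)$.

Changing $h$ outside a large ball changes the data with arbitrarily small probability, so we assume that its derivatives are bounded. Let $O'$ be the $\varepsilon_0$-neighborhood of $\operatorname{supp}v$, with closure in $O$. Extend $\Pi$ from $O'$ to a compactly supported smooth matrix function on $R^n$.

*Step 1: the rotation.* With $T=T_z$ put
$$\Omega(u,z)=T\Pi-(T\Pi)^*+\tfrac12\big(TP-(TP)^*\big).$$
This formula defines a skew-symmetric matrix for all $(u,z)$, linear in $z$. If $u\in O'$ and $z$ is tangent, equidistance gives
$$P\,\Omega(u,z)=T_z. \tag{5}$$

Suppose the foliation is polar. Let $u(x)\in O'$ and $z(x)\in\mathscr N(u(x))$ be smooth, and let $\Omega=\Omega(u(x),z(x))$. We claim that
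$$P(\partial_i\Omega)P=0. \tag{6}$$
Let $f,g$ be components of $F$. Here $\Omega=T-T^*$, so (3) shows that $\Omega\nabla f=\nabla^2f\,z$ and that this vector is tangent. Differentiating $\nabla f\cdot\Omega\nabla g=0$ and writing $w=\partial_iu$, we get
$$\nabla f\cdot(\partial_i\Omega)\nabla g=\nabla^2f\,z\cdot\nabla^2g\,w-\nabla^2f\,w\cdot\nabla^2g\,z=d\gamma(z,w),$$
where $\gamma$ is the 1-form $\nabla^2g(\nabla f,\cdot)$. This form vanishes on tangent vectors. Moreover
$$2\gamma(\nabla F_a)=\Gamma(f,\Gamma(g,F_a))+\Gamma(F_a,\Gamma(f,g))-\Gamma(g,\Gamma(f,F_a))$$
is locally a function of $F$, and so is the Gram matrix of the $\nabla F_a$. Hence $\gamma$ is the pullback of a form under $F$. It follows that $d\gamma(z,\cdot)=0$, which proves (6).

*Step 2: the perturbation.* Fix $\kappa>0$ and $0<\delta\le\kappa\min(1,(H-2)/2)$. Put $r_j=N^{-\kappa-j\delta}$ for $0\le j\le j_*$, where $j_*$ is independent of $N$ and $r_{j_*}\le N^{-d}$. Then $r_j^H\le r_{j+1}^2$. Write $X_j$ for $X_{r_j}$, and let $\mathscr G_j$ be generated by the noise at times $t\ge r_j^2$. Define
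$$\Delta_j=\int_{r_{j+1}^2}^{r_j^2}d\beta_t,\qquad \Xi_{j,i}=-2\int_{r_{j+1}^2}^{r_j^2}t\,\partial_i\,d\beta_t .$$
Let $c_j$ be the covariance of a component of $\Delta_j$. Since $-2t\,\partial_ig_t(z)=z_ig_t(z)$,
$$\mathbb E[\Xi_{j,i}(x)\Delta_j(y)^*]=(x_i-y_i)\,c_j(x-y)\,I. \tag{7}$$

Starting from $Z_0=a\,v(X_0)$, define recursively
$$\Omega_j=\Omega(X_j,Z_j),\qquad \Lambda_{j,i}=-\Pi(X_j)\,(\partial_i\Omega_j)\,\big(P+\tfrac12\Pi\big)(X_j),$$
$$L_j=\Omega_j\Delta_j+\sum_i\Lambda_{j,i}\Xi_{j,i},\qquad Z_{j+1}=\Pi(X_{j+1})(Z_j+L_j)=Z_j+L_j+\rho_j .$$
Each $Z_j$ is $\mathscr G_j$-measurable and is supported in $\operatorname{supp}Z_0$.

Call *good* the event that $X$ and all the $X_j$ are within $\varepsilon_0/2$ of $X_0$ on $\operatorname{supp}a$. By (2) and Sobolev embedding, its complement has probability $O(N^{-K})$ for every $K$. All the fields above, and their derivatives, have moments bounded by powers of $N$. The complement therefore affects none of the estimates below, and we may use identities valid on the good event. In particular, $Z_j$ is tangent at $X_j$.

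Write $f=O_j(\epsilon)$ if $\partial^\alpha f=O(\epsilon r_j^{-|\alpha|})$ for all $\alpha$. Call $f$ *$j$-regular* if $f$, $\nabla f$ and $\nabla^2f$ are $O_j(1)$. This class is stable under products and under composition with functions that are bounded with all their derivatives. By (1) it contains $X_j$. Also $\Delta_j$ and $\Xi_{j,i}$ are $O_{j+1}(r_j^H)$.

Suppose $Z_j$ is $j$-regular, as $Z_0$ is. Then so is $\Omega_j$, the fields $\Lambda_{j,i}$ and $\nabla\Lambda_{j,i}$ are $O_j(1)$, and $L_j=O_{j+1}(r_j^H)$. Expand
$$\rho_j=-P(X_j+\Delta_j)(Z_j+L_j)$$
by Taylor's formula with integral remainder. The term $P(X_j)Z_j$ vanishes. By (5), so does the first order term $P(X_j)L_j-T_{Z_j}\Delta_j$. Each remaining term contains $\Delta_j$ twice, or both $\Delta_j$ and $L_j$. Thus
$$\rho_j=O_{j+1}(r_j^{2H}). \tag{8}$$
Hence $Z_{j+1}-Z_j=O_{j+1}(r_{j+1}^2)$, and $Z_{j+1}$ is $(j+1)$-regular.

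For $Z=Z_{j_*}$ we have $Dh(X_{j_*})Z=0$. Consequently
$$j^1Z(x_0)-j^1\big(a\,v(X)\big)(x_0)=O(r_0),\qquad Dh(X)Z=O(N^{-d}). \tag{9}$$

*Step 3: the cost of the perturbation.* Let $\mathscr F$ be a function of $X$ of the kind considered in Lemma 1. We show that
$$|\mathbb E\,D\mathscr F[Z]|\le CN^{2m\kappa}\|\mathscr F\|_\infty. \tag{10}$$
Take $\|\mathscr F\|_\infty=1$ and use $Z=Z_0+\sum_j(L_j+\rho_j)$. By Lemma 1, applied conditionally on $\mathscr G_0$, the term $Z_0$ contributes at most $Cr_0^{-m}$. If $d\ge5$ the foliation is linear, so $L_j$ and $\rho_j$ vanish on the good event, as do the kernels $Q_j$ below. Their contributions are then negligible. It remains to estimate them for $d\le4$.

Conditionally on $\mathscr G_{j+1}$, Lemma 1 and (8) bound the contribution of $\rho_j$ by $Cr_{j+1}^{-m}r_j^{2H}\le CN^{m\delta}$, because $2H\ge m$.

Conditionally on $\mathscr G_j$, the field $L_j$ is centered and jointly Gaussian with $R_{r_j}$. Gaussian integration by parts, (7) and the symmetry of $D^2\mathscr F$ give
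$$\mathbb E\,D\mathscr F[L_j]=\tfrac12\mathbb E\,D^2\mathscr F[Q_j],\qquad Q_j(x,y)=c_j(x-y)K_j(x,y),$$
$$K_j(x,y)=\Omega_j(x)-\Omega_j(y)+\sum_i(x_i-y_i)\big(\Lambda_{j,i}(x)-\Lambda_{j,i}(y)^*\big).$$
The kernel $K_j$ vanishes on the diagonal. In the polar case (6) gives $\Lambda_{j,i}-\Lambda_{j,i}^*=-\partial_i\Omega_j$, so its first derivatives vanish there too. Put $b=1$ if $d\le2$ and $b=2$ if $d=3,4$. Taylor's formula and the bounds of Step 2 give, for every $\alpha$,
$$r_{j+1}^{|\alpha|}\partial^\alpha K_j=O\big((|x-y|+r_j)^b\big),\qquad r_{j+1}^{|\alpha|}|\partial^\alpha c_j(z)|\le Cr_j^{2H}e^{-|z|/r_j}.$$
Since $K_j=0$ unless $x$ or $y$ lies in $\operatorname{supp}a$,
$$\mathbb E|Q_j|_{r_{j+1}}\le Cr_j^{2H+b+d/2}=Cr_j^{2m+b-d/2}\le Cr_j^{2m}.$$
The last step uses $d\le2b$, and this is where the dimension enters. By Lemma 1, $L_j$ contributes at most $CN^{2m\delta}$. This proves (10).

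*Step 4: conclusion.* Let $\hat\Phi$ be an estimator and let $\eta=N^{-c}$. With $\chi$ and $\Phi$ evaluated at $j^1X(x_0)$, and $p(y\mid X)$ the density of the data, set
$$\mathscr F(X)=\int\chi\,\arctan\frac{\Phi-\hat\Phi(y)}{\eta}\ p(y\mid X)\,dy .$$
There are three terms in $\mathbb E\,D\mathscr F[Z]$. The one from differentiating $\chi$ is bounded. The one from differentiating $p$ contains the factor $\sigma^{-1}\sum_xn_x\cdot Dh(X(x))Z(x)$, which is bounded in $L^2$ by (9). Hence (10) gives
$$\mathbb E\left[\frac{\chi\ d\Phi[j^1Z(x_0)]}{1+(\Phi-\hat\Phi)^2/\eta^2}\right]\le C\eta N^{2m\kappa}.$$
By (9), $d\Phi[j^1Z(x_0)]\ge1$ whenever $\chi>0$, outside an event of probability $O(N^{-K})$ for every $K$. Therefore
$$\mathbb P(\chi=1,\ |\Phi-\hat\Phi|\le N^{-c})\le CN^{2m\kappa-c}+o(1).$$
Choose $\kappa<c/2m$. □

## 5. The quadratic statistics.

We now consider functions $\Phi=A/B$ of jets of some order $\ell<H$, where $A$ is smooth and $B$ is real analytic and not identically zero. Functions that agree almost everywhere are identified. If $A$ is also analytic we call $\Phi$ *meromorphic*. Variables on which $\Phi$ does not depend can be removed from $A$ and $B$ by freezing them at generic values. We write $\Phi[x]=\Phi(j^\ell X(x))$, and $\Phi_\alpha\in R^n$ for the gradient of $\Phi$ in the variable $\partial^\alpha X$. The symbol $\partial_i$ denotes the total derivative.

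Call $\Phi$ *accessible* if for every $R$ and every compact $K\subset D$ there are $c>0$ and jointly measurable estimators with
$$\sup_{x\in K}\mathbb E\big[1\wedge|\hat\Phi_N(x)-\Phi[x]|;\ \|X\|\le R\big]=O(N^{-c}).$$
In that case $\Phi[x]$ is recoverable for each $x\in D$.

Denominators are handled as follows. In any ball the set $\{|B|<2t\}$ has volume $O(t^{c})$ for some $c>0$, by the Weierstrass preparation theorem. Multiplying $\Phi$ by a cutoff in $B/t$ and by a cutoff at infinity gives $\Phi^t\in C_c^\infty$ with $\|\Phi^t\|_{C^M}\le C_Mt^{-M-1}$. The jet has a bounded density and is Hölder continuous. Hence for each $x_0\in K$, on $\{\|X\|\le R\}$ and outside an event of probability $O(t^c)$,
$$\Phi=\Phi^t\ \text{ near }j^\ell X(x)\quad\text{for all }|x-x_0|\le t^{2/\vartheta}. \tag{11}$$

LEMMA 2. *The components of $h$ are accessible. Linear combinations and products of accessible functions are accessible, and so are quotients of meromorphic ones. If $\Phi$ is accessible of order $\ell$ and $\ell+1<H$, then $\partial_i\Phi$ is accessible.*

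PROOF. For $h$, average the data over a cube of side $N^{-1/2}$. For the algebraic operations, substitute the estimators: outside an event of probability $O(t^c)$ the operands are at most $C/t$ in modulus and the divisor is at least $t/C$. For the derivative, (11) shows that a difference quotient with step $r\le t^{2/\vartheta}$ has bias at most $Cr^\vartheta t^{-3}$. Take $r$ to be a sufficiently small power of $1/N$, and $t$ a sufficiently small power of $r$. □

The next lemma produces new information. Since the covariance is isotropic, it holds in any orthonormal coordinates on $R^d$.

LEMMA 3. *Let $\Phi$ and $\Psi$ be accessible. Then the following functions $\Theta$ are accessible.*

(a) *If $\Phi,\Psi$ have order at most $\ell<H$ and $\xi\in R^d$,*
$$\Theta=\Big(\sum_{|\alpha|=\ell}\xi^\alpha\Phi_\alpha\Big)\cdot\Big(\sum_{|\alpha|=\ell}\xi^\alpha\Psi_\alpha\Big).$$

(b) *If $d\ge3$, $\Phi=\Phi(u,J_1)$ and $\Psi=\Psi(u,J_2)$, then $\Theta=\nabla_{J_1}\Phi\cdot\partial_1\nabla_{J_2}\Psi$.*

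(c) *If $d\ge5$, $\Phi=\Phi(u)$ and $\Psi=\Psi(u)$, then $\Theta=\nabla\Phi\cdot\partial_1^2\nabla\Psi$.*

PROOF. In the three cases let $(\ell,b)$ be $(\ell,0)$, $(1,1)$ and $(0,2)$. Put $H'=H-\ell$ and $\lambda=2H'+b$. In each case $b<H'$ and $b<d/2$.

Suppose first that $\Phi,\Psi\in C_c^\infty$, with $C^M$ norms at most 1 for a large $M$. For a small $\epsilon>0$ put $s=r^{1-\epsilon}$ and $\rho=r^\epsilon$. Let $\phi$ be a fixed smooth probability density rescaled to the ball of radius $\rho$ about $x_0$. Let $k_r(z)=r^{-d}k(z/r)$, where $\hat k$ is smooth and supported in $1<|\xi|<2$. We will choose $k$ so that
$$S_r=r^{-\lambda}\iint\phi(x)k_r(z)\,\Phi[x]\,\Psi[x+z]\,dx\,dz$$
satisfies
$$\mathbb E|S_r-\Theta[x_0]|\le Cr^c. \tag{12}$$

By (2),
$$\Phi[x]=\Phi(j^\ell X_s)+A_\Phi+O(s^{2H'}),\qquad A_\Phi=\sum_{|\alpha|\le\ell}\Phi_\alpha(j^\ell X_s)\cdot\partial^\alpha R_s=O(s^{H'}),$$
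and similarly for $\Psi$. All moments of $k$ vanish. By (1) and Taylor's formula, convolving $\Psi(j^\ell X_s)$ or $\phi\,\Phi(j^\ell X_s)$ with $k_r$ gives $O(\rho^{-d}(r/s)^M)$, which is negligible for large $M$. We may thus replace $\Phi,\Psi$ in $S_r$ by $A_\Phi,A_\Psi$, with error $O(r^{-\lambda}s^{3H'})$.

Given $X_s$, these two fields are Gaussian, with covariances bounded by $Cs^{2H'}e^{-|x-y|/s}$. By Wick's formula the resulting statistic has conditional standard deviation at most $Cr^{-\lambda}s^{2H'}(s/\rho)^{d/2}$. Its conditional mean is
$$r^{-\lambda}\sum_{\alpha,\alpha'}(-1)^{|\alpha|}\iint\phi(x)k_r(z)\,\Phi_\alpha(x)\cdot\Psi_{\alpha'}(x+z)\,\partial^{\alpha+\alpha'}G_s(z)\,dx\,dz,$$
with the coefficients evaluated on $X_s$.

Expand $\Psi_{\alpha'}(x+z)$ in powers of $z$, and give the term $z^\gamma\partial^\nu G_s$ the weight $|\gamma|+2\ell-|\nu|$. By (1) and (2), keeping only weights at most $b$ causes an error $O(r^{-\lambda}s^{\lambda+\vartheta})$. The retained terms involve the numbers
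$$I_{\gamma,\nu}=\int k_r(z)\,z^\gamma\,\partial^\nu G_s(z)\,dz=C_{\gamma,\nu}\,r^{2H+|\gamma|-|\nu|}\int\hat k(-\xi)\,\partial^\gamma\big(\xi^\nu r^{-2m}\hat G_s(\xi/r)\big)\,d\xi,$$
where $C_{\gamma,\nu}\ne0$. As $r\to0$, $r^{-2m}\hat G_s(\xi/r)$ converges smoothly to $|\xi|^{-2m}$ on the annulus.

The functions $\partial^\gamma(\xi^\nu|\xi|^{-2m})$ that occur are linearly independent. It suffices to check this within each degree of homogeneity.

- In (a) they are distinct monomials times $|\xi|^{-2m}$.
- In (b), weight zero has a single term. The terms of weight one are $\xi_1|\xi|^{-2m}$, $\xi_2|\xi|^{-2m}$ and $\partial_i(\xi_1\xi_2|\xi|^{-2m})$. A relation with coefficients $l_i$ on the last group makes $\xi_1\xi_2\sum l_i\xi_i$ divisible by $|\xi|^2$. So $l=0$, and the relation is trivial.
- In (c) only weight two needs attention. A relation $\sum l_{ij}\partial_i\partial_j|\xi|^{-2m}=0$ with $l$ symmetric means $2(m+1)l=(\operatorname{tr}l)I$. So $l=0$, because $2(m+1)>d$.

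For small $r$ we can therefore prescribe the normalized numbers $r^{-2H-|\gamma|+|\nu|}I_{\gamma,\nu}$, using a real $k$ in a bounded subset of a fixed finite-dimensional space. In (a) take $I_{0,\nu}=(-1)^\ell\xi^\nu r^\lambda$, with $\xi$ as in the statement. In (b) take $I_{e_1,e_1+e_2}=-r^\lambda$, and in (c) take $I_{2e_1,0}=2r^\lambda$, all the others being zero.

The retained terms then add up to $\int\phi\,\Theta(j^{\ell+b}X_s)\,dx$. The left side of (12) is at most a constant times
$$r^{-\lambda}\big(s^{3H'}+s^{2H'}(s/\rho)^{d/2}+s^{\lambda+\vartheta}\big)+\rho^\vartheta+s^{H'-b}.$$
Since $b<\min(H',d/2)$, this is $O(r^c)$ for small $\epsilon$. Restricting $S_r$ to $|z|\le\rho$ does not affect (12), since $k$ decays rapidly.

For general $\Phi,\Psi$, apply this to $\Phi^t,\Psi^t$, which multiplies the bound by $Ct^{-2M-2}$. Take $t$ to be so small a power of $r$ that the bound is still a positive power of $r$ and $2\rho\le t^{2/\vartheta}$. Substitute in the restricted statistic the estimators of $\Phi$ and $\Psi$, truncated at the sup norms of $\Phi^t$ and $\Psi^t$. On the event (11) this adds a mean error $O(r^{-\lambda}t^{-2}N^{-c})$. Finally take $r$ to be a sufficiently small power of $1/N$. □

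If $f(u)$ and $g(u)$ are accessible, then so are
$$\Gamma(f,g)\ \text{ for all }d,\qquad \nabla^2g(\nabla f,J_1)\ \text{ for }d\ge3,\qquad |\nabla^2f\,J_1|^2\ \text{ for }d\ge5. \tag{13}$$
The first is (a) with $\ell=0$. The second is (b) applied to $\partial_1f$ and $\partial_2g$. The third equals $\frac12\partial_1^2\Gamma(f,f)-\nabla f\cdot\partial_1^2\nabla f$. This already shows that the hypothesis of Theorem 1 is sharp.

COROLLARY 1. *Let $h$ be smooth and of constant rank on $O$. If its level sets do not form an admissible foliation, then some smooth function of $j^1X(x_0)$ is recoverable and varies along them with positive probability.*

PROOF. Take for $f,g$ components of $h$ and use (3). If equidistance fails, some $\Gamma(f,g)$ has a nonzero tangent derivative. If polarity or linearity fails at a tangent vector $z$, then the second or third function in (13), respectively, has a nonzero derivative in $J_1$ along $z$ at $J_1=z$. These are open conditions on the jet. □

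LEMMA 4. *Let $d\ge2$, and let $M(u,J_1)$ be a meromorphic symmetric matrix such that $MJ_2\cdot J_2$ is accessible. Let $P_M$ be the orthogonal projection onto the range of $M$. Then $|P_MJ_2|^2$ is accessible.*

PROOF. Put $m_k=M^kJ_2\cdot J_2$ for $k\ge1$, and $m_0=|P_MJ_2|^2$. Since $\nabla_{J_2}m_1\cdot\nabla_{J_2}m_k=4m_{k+1}$, Lemma 3(a) with $\xi=e_2$ shows that every $m_k$, $k\ge1$, is accessible.

Let $l$ be the largest number of distinct nonzero eigenvalues of $M$. The $m_k$, $k\ge0$, are the moments of a measure with at most $l$ atoms, so $\det(m_{i+j})_{0\le i,j\le l}=0$. The cofactor of $m_0$ is positive when there are exactly $l$ atoms, so it is not identically zero. Hence $m_0$ is a rational function of $m_1,\dots,m_{2l}$. □

## 6. The algebra generated by an analytic sensor.

In this section $h$ is real analytic on $R^n$. Let $\mathscr A$ be the smallest real algebra that contains its components and is closed under $\Gamma$. Put
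$$\mathscr H(u)=\operatorname{span}\{\nabla f(u):f\in\mathscr A\},\qquad W=\operatorname{span}\{\nabla h_a(u):1\le a\le q,\ u\in R^n\}.$$
Thus $W^\perp$ consists of the directions in which $h$ is translation invariant. The set $\mathscr R_0$ where $\dim\mathscr H$ is maximal is open and has full measure. On it $\mathscr N_0=\mathscr H^\perp$ is an equidistant foliation.

The next lemma adapts the focal point argument for singular Riemannian foliations of space forms [see Alexandrino and Radeschi (2015)].

LEMMA 5. *For $f\in\mathscr A$, the eigenvalues of $\nabla^2f$ are constant along the leaves of $\mathscr N_0$.*

PROOF. For $g\in\mathscr A$ we have
$$D^{k+1}g(\nabla f,\dots,\nabla f)=\Gamma\big(f,D^kg(\nabla f,\dots,\nabla f)\big)-\tfrac k2D^kg(\nabla\Gamma(f,f),\nabla f,\dots,\nabla f).$$
By induction and polarization, $D^kg(\nabla f_1,\dots,\nabla f_k)\in\mathscr A$ whenever $g,f_i\in\mathscr A$. Let $E_t(u)=u+t\nabla f(u)$. The analytic function $t\mapsto g\circ E_t$ has its Taylor coefficients in $\mathscr A$. Therefore $g\circ E_t$ is constant on the leaves for every real $t$.

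Work in a small ball of $\mathscr R_0$ where $\nabla g_1,\dots,\nabla g_l$ form a basis of $\mathscr H$. A geodesic orthogonal to one fibre of a Riemannian submersion stays orthogonal to the fibres [O'Neill (1967)]. Hence
$$\nabla f(u)\wedge\nabla g_1(E_tu)\wedge\dots\wedge\nabla g_l(E_tu)=0 \tag{14}$$
for small $t$, and by analyticity for all $t$.

The function $\mathscr D(t,u)=\det[\Gamma(g_a,g_b\circ E_t)(u)]$ also has Taylor coefficients in $\mathscr A$, and $\mathscr D(0,u)>0$. Its zeros in $t$ thus form a discrete set that does not change along a leaf.

Suppose $\mathscr D(t,u)\ne0$ and $(I+t\nabla^2f(u))w=0$. The vectors $\nabla(g_b\circ E_t)=(I+t\nabla^2f)\nabla g_b(E_tu)$ span $\mathscr H(u)$ and are orthogonal to $w$. So $w$ is tangent. By (14), near $u$ we can write
$$\nabla f=\sum_bc_b\,(\nabla g_b)\circ E_t,\qquad\text{where}\qquad\sum_bc_b\,\Gamma(g_a,g_b)\circ E_t=\partial_t(g_a\circ E_t).$$
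The second equation shows that the $c_b$ are constant on the leaves. Differentiating the first along $w$, and using $DE_tw=0$, gives $\nabla^2f\,w=0$. Thus $w=0$.

Every nonzero eigenvalue is therefore of the form $-1/t$ with $\mathscr D(t,u)=0$. Along a leaf the ordered eigenvalues are continuous and take countably many values, so they are constant. □

PROPOSITION 1. *There are $f_1,\dots,f_s\in\mathscr A$ such that $\sum_i(\nabla^2f_i)^2$ has range $W$ almost everywhere.*

PROOF. Let $\mathscr K(u)=\bigcap_{f\in\mathscr A}\ker\nabla^2f(u)$. It contains $W^\perp$. It is orthogonal to $\mathscr H(u)$, because $\nabla^2(f^2)=2f\nabla^2f+2\nabla f\otimes\nabla f$.

Choose $f_1,\dots,f_s$ and a ball in $\mathscr R_0$ on which $\mathscr K$ has minimal dimension, $\mathscr K=\bigcap_i\ker\nabla^2f_i$, and each $\nabla^2f_i$ has constant rank. It suffices to show that $\mathscr K$ is constant on this ball. Indeed, for $v\in\mathscr K$ we then have $v\cdot\nabla h=0$ on the ball and hence everywhere, so $\mathscr K=W^\perp$. The rank statement extends by analyticity.

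Let $f$ be one of the $f_i$ and let $S=\nabla^2f$. We use the classical fact that $\ker S$ has affine leaves [Hartman and Nirenberg (1959)]. To see it, let $v,v'$ be sections of $\ker S$. Differentiating $S(v,v')=0$ gives $D^3f(v,v',\cdot)=0$. Differentiating $Sv'=0$ along $v$ then gives $SD_vv'=0$. The same property follows for the intersection $\mathscr K$.

Now let $v$ be a section of $\mathscr K$. For small $t$, the segment $u+tv(u)$ lies in one leaf of $\mathscr N_0$, and both $\ker S$ and $\nabla f$ are constant on it. Differentiating $\nabla f(u+tv(u))=\nabla f(u)$ in $u$ gives $S(u+tv)(I+tDv)=S(u)$. If $Q$ is the projection onto the common range, the pseudoinverses satisfy
$$S(u+tv)^+=Q(I+tDv)S(u)^+ .$$
The right side is affine in $t$. By Lemma 5 its Hilbert–Schmidt norm is constant, so it is itself constant. Hence $D_vS=0$, and for every $w$,
$$S\,D_wv=-(D_wS)v=-(D_vS)w=0 .$$
Thus all derivatives of sections of $\mathscr K$ lie in $\mathscr K$, and $\mathscr K$ is constant. □

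## 7. The three regimes.

We can now prove the main result.

THEOREM 2. *Let $H>2$ and let $h$ be real analytic. There are an open set $\mathscr R\subset R^n$ of full measure and an admissible foliation $\mathscr N$ of $\mathscr R$, on whose leaves $h$ is constant, with the following properties for every $x\in D$.*

(a) *Every smooth function of $j^1X(x)$ is hidden on the event that it varies along the leaves.*

(b) *The transverse metric $P(X(x))\partial_iX(x)\cdot\partial_jX(x)$, $1\le i,j\le d$, is recoverable.*

(c) *Every admissible foliation of an open subset of $\mathscr R$ on whose leaves $h$ is constant is contained in $\mathscr N$.*

*If $d\le2$, then $\mathscr N=\mathscr N_0$ and $f(X(x))$ is recoverable for all $f\in\mathscr A$. If $d\ge5$, then $\mathscr R=R^n$ and $\mathscr N=W^\perp$.*

PROOF. It suffices to construct an admissible $\mathscr N$ on whose leaves $h$ is constant, such that $|P(X)\partial_\eta X|^2$ is meromorphic and accessible for every direction $\eta$. Then (a) is Theorem 1, and (b) follows by polarization. If (c) failed, $|P(u)J_1|^2$ would vary along the leaves of the other foliation on a nonempty open set of jets. By Theorem 1 it would be hidden on an event of positive probability, contradicting (b).

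By Lemma 2 and (13), all elements of $\mathscr A$ are accessible.

*The case $d\le2$.* Take $\mathscr N=\mathscr N_0$. Choose $g_1,\dots,g_l\in\mathscr A$ whose gradients form a basis of $\mathscr H$ almost everywhere, and let $(\Gamma^{ab})$ be the inverse of their Gram matrix. Then $|P\partial_\eta X|^2=\sum\Gamma^{ab}\partial_\eta g_a\,\partial_\eta g_b$, which is accessible by Lemma 2.

*The case $d\ge5$.* Let $M=\sum(\nabla^2f_i)^2$ be given by Proposition 1. By (13), $MJ_2\cdot J_2$ is accessible in any orthonormal coordinates. Lemma 4 gives the claim for $\mathscr N=W^\perp$.

*The case $d=3,4$.* Let $\mathscr P$ consist of the polynomials $p(u,w)$ in $w\in R^n$, with coefficients meromorphic in $u$, such that $p(X,\partial_\eta X)$ is accessible for every $\eta\ne0$. It is an algebra and contains the functions $\nabla h_a(u)\cdot w$. By Lemma 3(a) it is closed under $(p,p')\mapsto\nabla_wp\cdot\nabla_wp'$.

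Consider the vectors $\nabla_wp(\cdot,w)$, for $p\in\mathscr P$ and $w\in R^n$. Choose among them a basis $\nabla_wp_i(\cdot,w_i)$, $1\le i\le k$, of their span over the field of meromorphic functions. Let $\mathscr R$ be the set where the denominators of the $p_i$ are nonzero and these vectors are independent. Let $P(u)$ project onto their span $E(u)$, and put $\mathscr N=E^\perp$. By construction,
$$p(u,w+z)=p(u,w)\qquad\text{for }p\in\mathscr P,\ z\in\mathscr N(u)\text{ and a.e. }u. \tag{15}$$
In particular $Dh$ vanishes on $\mathscr N$.

We first show that $|P(u)w|^2\in\mathscr P$. If $p\in\mathscr P$, the coefficients of $p(u,J_1+tJ_2)$ as a polynomial in $t$ are accessible. One of them is $\nabla_wp(u,J_1)\cdot J_2$. Lemma 3(a) with $\xi=e_1$ then shows that $|\nabla_w^2p(u,J_1)J_2|^2$ is accessible.

Fix a generic $u$ and apply Proposition 1 to the polynomial sensor $w\mapsto(p_i(u,w))_{i\le k}$. Its space $W$ is $E(u)$. We obtain $f_1,\dots,f_s\in\mathscr P$ such that
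$$M(u,w)=\sum_i(\nabla_w^2f_i)^2$$
has rank $k$ at some point. By (15) its range lies in $E(u)$, so it equals $E(u)$ almost everywhere. Since $M(u,J_1)J_2\cdot J_2$ is accessible, Lemma 4 shows that $|PJ_2|^2$ is accessible. The coordinates were arbitrary, so $|Pw|^2\in\mathscr P$.

It remains to show that $\mathscr N$ is a polar foliation. Apply Lemma 3(b) to $\frac12|PJ_1|^2$ and $\frac12|PJ_2|^2$, and subtract $\frac12\partial_2|PJ_1|^2$. The second derivatives of $X$ cancel, and we find that
$$PJ_1\cdot\big(\partial_1(PJ_2)-\partial_2(PJ_1)\big)=PJ_1\cdot\big((D_{J_1}P)J_2-(D_{J_2}P)J_1\big)=:\tau(u,J_1)\cdot J_2$$
is accessible. By Lemma 3(a) with $\xi=e_2$, $|\tau(u,w)|^2\in\mathscr P$.

Let $e\in E(u)$ and $z\in\mathscr N(u)$. The vector $\tau(u,e+tz)$ is affine in $t$, and by (15) it has constant length. Its slope therefore vanishes:
$$e\cdot\big((D_zP)w-(D_wP)z\big)=0\qquad\text{for all }w\in R^n. \tag{16}$$
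By continuity this holds throughout $\mathscr R$. If $z$ and $w$ are sections of $\mathscr N$, then $(D_zP)w=-PD_zw$, so (16) says that $P[z,w]=0$. Thus $\mathscr N$ is a foliation, by the Frobenius theorem. If $w\in E(u)$, the first term in (16) is zero, so $e\cdot T_zw=0$ for all $e\in E(u)$. Thus $\mathscr N$ is polar. □

When the space of leaves is flat, the transverse metric can be integrated. An induced metric does not by itself determine a map of high codimension, but the randomness of $X$ supplies the missing derivatives.

THEOREM 3. *Let $d\ge2$ and $H>n+2$, and let $h$ be real analytic. Let $O\subset R^n$ be open and let $\pi:O\to R^k$ be analytic, with $D\pi D\pi^*=I$ on $O$ and $\ker D\pi=\mathscr N$ on $O\cap\mathscr R$. For $x,y\in D$, the distance $|\pi(X(x))-\pi(X(y))|$ is recoverable on the event that $X$ maps the segment $[x,y]$ into $O$.*

*If $d\ge5$ this applies to the orthogonal projection of $O=R^n$ onto $W$. If $d=3,4$, such a $\pi$ exists near every point of $\mathscr R$.*

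PROOF. For the last assertion, project along the leaves of $\mathscr N$ onto one affine leaf of $\mathscr N^\perp$. The matrix $D\pi D\pi^*$ is the identity on that leaf, and by equidistance it is constant along $\mathscr N$.

Choose coordinates in which the segment is parallel to $e_1$, and put $Y=\pi(X)$. Call a function of jets over $O$ *known* if it is the restriction of an accessible meromorphic function. We show by induction on $j\le k$ that for $V=\partial_1^jY$ the functions
$$\mathsf g_{ab}=V_a\cdot V_b,\qquad a,b\in\{1,2\},$$
are known, subscripts on $V$ denoting derivatives. The case $j=0$ was established in the proof of Theorem 2.

Assume the claim for some $j<k$. Since $j+3<H$, Lemma 2 shows that
$$\partial_1\partial_2\mathsf g_{12}-\tfrac12\partial_2^2\mathsf g_{11}-\tfrac12\partial_1^2\mathsf g_{22}=V_{11}\cdot V_{22}-|V_{12}|^2 \tag{17}$$
is known. The third derivatives of $V$ have cancelled, so this function has order $j+2$ over $O$. By analytic continuation so does its meromorphic extension. Lemma 3(a) with $\ell=j+2$, together with $D\pi D\pi^*=I$, shows that
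$$\xi_1^{2j}\,\big|\xi_2^2V_{11}-2\xi_1\xi_2V_{12}+\xi_1^2V_{22}\big|^2$$
is known for every $\xi$. Its coefficients give $|V_{11}|^2$, $V_{11}\cdot V_{12}$ and $2|V_{12}|^2+V_{11}\cdot V_{22}$. With (17) they also give $|V_{12}|^2$. This is the claim for $j+1$.

Let $Y^{(a)}=\partial_1^aY$. We know $|Y^{(a)}|^2$ for $1\le a\le k+1$. From
$$\partial_1\big(Y^{(a)}\cdot Y^{(b)}\big)=Y^{(a+1)}\cdot Y^{(b)}+Y^{(a)}\cdot Y^{(b+1)}$$
and induction on $b-a$, the products $Y^{(a)}\cdot Y^{(b)}$ are known for $1\le a\le k+1$ and $a\le b\le k+2$. Thus $A^*A$ and $A^*A'$ are known, where $A$ is the $k\times(k+1)$ matrix with columns $Y^{(1)},\dots,Y^{(k+1)}$ and $A'=\partial_1A$.

Almost surely $A$ has rank $k$ at all points of the segment that are mapped into $O$. Indeed, the map from jets to $A$ is a submersion, so the exceptional jets form a countable union of compact pieces of submanifolds of codimension at least two. The $\delta$-neighborhood of such a piece has volume $O(\delta^2)$. The jet is $C^1$ along the segment and has a bounded density, so a union bound over $O(1/\delta)$ points applies.

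Parametrize the segment by $t\in[0,t_1]$. We have
$$A'=AB,\qquad B=(A^*A)^+A^*A' .$$
Hence $A(t)=A(0)U(t)$, where $U'=UB$ and $U(0)=I$. With $w=\int_0^{t_1}U(t)e_1\,dt$,
$$|Y(x)-Y(y)|^2=A(0)^*A(0)\,w\cdot w .$$

After discarding an event of arbitrarily small probability, we may assume that $\|X\|$, $|A|$ and $|A'|$ are at most $R$, and that the $k$th eigenvalue of $A^*A$ is at least $1/R$. Then $B$ is the value of a fixed bounded Lipschitz function at $(A^*A,A^*A')$. Substituting the estimators gives an estimate of $B$ whose $L^1[0,t_1]$ error has mean $O(N^{-c})$ on the remaining event. Gronwall's inequality completes the proof. □

REMARK. We illustrate the results with three sensors.

*The modulus.* Let $h(u)=|u|^2$ with $n\ge2$. Concentric spheres form a polar foliation, and $W=R^n$. The angular speed $|\partial_1(X/|X|)|$ at a point is therefore hidden for $d\le4$ and recoverable for $d\ge5$. In the latter case all distances $|X(x)-X(y)|$ are recoverable when $H>n+2$.

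*Polarization.* Let $h(z)=zz^*$ on $C^2$. The level sets are the orbits of $z\mapsto e^{i\theta}z$, so they are equidistant. They are not polar on any open set: for $f=\operatorname{Re}z_1\bar z_2$ and $g=\operatorname{Im}z_1\bar z_2$ we have $\nabla^2f(iz,\nabla g)=|z_2|^2-|z_1|^2$. The gradient of the common phase is thus hidden for $d\le2$, whereas $\mathscr N=0$ for $d\ge3$.

*The deformed template.* Let $n=d=2$ and $\mu(x)=x$ on $D$, so that $X(x)=x+U(x)$. Let $h=r_0$ be analytic and not constant. If $\mathscr N_0\ne0$, its leaves are level curves of $r_0$. The functions $|\nabla r_0|$ and $\nabla^2r_0(\nabla r_0,\nabla r_0)$ are constant on them, and by Lemma 5 so is $\Delta r_0$. The leaves are then equidistant curves of constant curvature, that is, locally parallel lines or concentric circles. By analyticity $r_0$ is invariant under a one-parameter group of translations or rotations.

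For every other analytic template $\mathscr N=0$. A single noisy image then gives the strain tensor $(I+DU)^*(I+DU)$ at a polynomial rate. If $H>4$, Theorem 3 with $\pi$ the identity gives the deformation up to a rigid motion.
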